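# Coherent and Counter-Monotonic Sample-based Explainers: Voting Rules and a $2^{n/2}$ Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample-based explainer is *coherent* if its reasons for different classes never apply to a common instance. It is *counter-monotonic* if new data can refute explanations but cannot create them. We ask which explainers have both properties while seeing the classifier only on the dataset, and how well their explanations can generalise. We show that the maximal ones are exactly the systems of pairwise votes among features, and that symmetry singles out majority voting. We then determine the cost of the two axioms when the classifier reads just one of $n$ Boolean features. Given $m$ random instances, $n\le m\le 2^n$, the best achievable probability that the explanations correctly cover a fresh instance is $1/2+\Theta(\sqrt{(\log m)/n})$. Nearest neighbours attain this order. The probability can approach 1 only once the dataset has about $2^{n/2}$ instances, and a cyclic voting rule attains this exponent. If either axiom is dropped, $O(\log n)$ instances suffice.

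## 1 Introduction

A sufficient reason for a decision is a set of feature values that forces the predicted class. Verifying such a reason for a black-box classifier may require inspecting the whole feature space. Sample-based explainers verify it on a dataset instead [2, 4, 7].

Amgoud, Cooper and Debbaoui [1] studied these explainers axiomatically. Two of their axioms address the fact that a dataset is incomplete. *Coherence* prevents two reasons from contradicting each other on an unseen instance. *Counter-Monotonicity* (CM) treats data as potential counterexamples: a reason accepted on a dataset must be accepted on every smaller dataset containing the explained instance.

Three explainers in [1] satisfy both axioms and always return an explanation. Two consult the classifier on the whole feature space, and the third returns the instance itself. The irrefutable and surrogate explainers, which are the practical proposals of [1], violate CM. This suggests the following question.

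> Which explainers are coherent and counter-monotonic while using only the dataset, and how much data do they need before their explanations apply to new instances?

We call such explainers *stable* and answer both parts. Our contributions are as follows.

- We **characterise** the maximal stable explainers as voting explainers, and identify the greatest symmetric one.
- We give three **tractable** stable explainers: the majority, nearest-neighbour and cyclic explainers.
- We show that explaining one-feature classifiers stably can require $\lfloor n/2\rfloor+1$ literals, and never requires more.
- We prove that, with $2^{o(n)}$ instances, **every** stable explainer covers new instances essentially no better than a constant guess. We find the exact order of the best advantage.
- We locate the **threshold** for near-perfect coverage at $2^{n/2}$ instances, with the exact exponent.

The last two items are the main results. Their impossibility parts assume neither symmetry nor a bound on running time.

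Section 2 gives the framework. Section 3 describes the stable explainers, and Section 4 establishes their limits. Section 5 contains an example, Section 6 a discussion and Section 7 related work. Proofs are deferred to the appendices.

## 2 Sample-based Explainers

We use the framework of [1] and fix a classification theory. It has features $1,\dots,n$, each with a finite domain of at least two values, and a finite set of at least two classes.

A *literal* is a feature-value pair. A set of literals is *consistent*, or a *partial assignment*, if it gives no feature two values. An *instance* $x$ gives every feature $i$ a value $x_i$, and $\mathbb F$ is the set of instances. A *classifier* $\kappa$ maps instances to classes.

We write $\mathrm{ft}(E)$ for the features occurring in $E$, and $x|_S$ for the literals of $x$ on the features in $S$. We put $\Delta(x,y)=\{i: x_i\ne y_i\}$. Logarithms are binary, and $H$ is the binary entropy function.

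**Definition 1.** A *question* is a triple $(\kappa,\mathcal D,x)$ with $x\in\mathcal D\subseteq\mathbb F$. An *explainer* $\mathbf L$ assigns to each question a set of partial assignments, its *explanations*. We write $\mathbf L\sqsubseteq\mathbf L'$ if $\mathbf L(\mathbf Q)\subseteq\mathbf L'(\mathbf Q)$ for every question $\mathbf Q$.

Table 1 lists the axioms. The first five come from [1]. The last makes explicit that the classifier is observed only on the dataset.

| Axiom | Requirement, for all questions |
|---|---|
| Feasibility | Every $E\in\mathbf L(\kappa,\mathcal D,x)$ is a subset of $x$. |
| Success | $\mathbf L(\kappa,\mathcal D,x)\ne\emptyset$. |
| Validity | If $E\in\mathbf L(\kappa,\mathcal D,x)$ and $E\subseteq y\in\mathcal D$, then $\kappa(y)=\kappa(x)$. |
| Coherence | If $E\in\mathbf L(\kappa,\mathcal D,x)$, $E'\in\mathbf L(\kappa,\mathcal D,y)$ and $\kappa(x)\ne\kappa(y)$, then $E\cup E'$ is inconsistent. |
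| CM | If $\mathcal D\subseteq\mathcal D'$, then $\mathbf L(\kappa,\mathcal D',x)\subseteq\mathbf L(\kappa,\mathcal D,x)$. |
| Blindness | If $\kappa$ and $\kappa'$ agree on $\mathcal D$, then $\mathbf L(\kappa,\mathcal D,x)=\mathbf L(\kappa',\mathcal D,x)$. |

*Table 1: Axioms for an explainer $\mathbf L$.*

The trivial and irrefutable explainers of [1] satisfy Blindness. So does any surrogate explainer whose surrogate is learnt from the labelled dataset.

**Definition 2.** An explainer is *stable* if it satisfies Feasibility, Success, Coherence, CM and Blindness.

Stable explainers satisfy Validity, which follows from the first three of these axioms [1, Proposition 1].

Coherence concerns one classifier at a time. Combined with CM and Blindness, it also constrains the explanations of *different* classifiers.

**Property 1.** Let $\mathbf L$ satisfy Coherence, CM and Blindness. Let $E\in\mathbf L(\kappa,\mathcal D,x)$ and $E'\in\mathbf L(\kappa',\mathcal D,y)$. If $\kappa(x)=\kappa'(x)\ne\kappa(y)=\kappa'(y)$, then $E\cup E'$ is inconsistent.

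## 3 The Family of Stable Explainers

### 3.1 Voting Explainers

A *case* is an instance together with a class. Two cases $(x,c)$ and $(y,d)$ are *opposed* if $x\ne y$ and $c\ne d$. We regard opposed cases as candidates in an election whose voters are the features in $\Delta(x,y)$.

**Definition 3.** A *voting system* $W$ assigns to each ordered pair of opposed cases $a=(x,c)$, $b=(y,d)$ a family $W_{ab}$ of subsets of $\Delta=\Delta(x,y)$ such that:

- $\Delta\in W_{ab}$, and $W_{ab}$ is closed under taking supersets within $\Delta$;
- for each $S\subseteq\Delta$, exactly one of $S\in W_{ab}$ and $\Delta\setminus S\in W_{ba}$ holds.

The *voting explainer* $\mathbf L_W$ answers $(\kappa,\mathcal D,x)$ with all $E\subseteq x$ such that
$$\mathrm{ft}(E)\cap\Delta(x,y)\in W_{(x,\kappa(x)),(y,\kappa(y))}\quad\text{for all }y\in\mathcal D\text{ with }\kappa(y)\ne\kappa(x).$$

Thus an explanation of $x$ is a coalition of features that wins against every instance of another class in the dataset. The rule for each election is fixed before any other data are seen. The next result shows that this is unavoidable.

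**Theorem 1.** Every stable explainer is contained in a voting explainer. An explainer is $\sqsubseteq$-maximal among stable explainers **iff** it is a voting explainer.

### 3.2 Tractable Stable Explainers

Put $\omega(S)=\sum_{i\in S}(1+2^{-i})$. This orders sets of features by size and breaks all ties. Let $\Gamma_i=\{i,i+1,\dots,i+\lfloor n/2\rfloor\}$, with indices taken modulo $n$.

**Definition 4.** For a question $(\kappa,\mathcal D,x)$, let $y$ range over the members of $\mathcal D$ with $\kappa(y)\ne\kappa(x)$.

- The *majority explainer* $\mathbf L_{\rm maj}$ returns all $x|_S$ such that $|S\cap\Delta(x,y)|>\frac12|\Delta(x,y)|$ for all $y$.
- The *nearest-neighbour explainer* $\mathbf L_{\rm nn}$ returns all $x|_S$ such that $\omega(S\cap\Delta(x,y))>\frac12\omega(\Delta(x,y))$ for all $y$.
- The *cyclic explainer* $\mathbf L_{\rm cy}$ returns $x$, together with all $x|_{\Gamma_i}$ such that $y_i\ne x_i$ for all $y$.

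For each of them, membership of an explanation can be tested in one pass through the dataset.

**Proposition 1.** The three explainers are stable. Moreover, suppose that all features are Boolean, and let $z\in\mathbb F$. The instance $x\in\mathcal D$ minimising $\omega(\Delta(x,z))$ is a nearest neighbour of $z$ in Hamming distance, and $x\cap z\in\mathbf L_{\rm nn}(\kappa,\mathcal D,x)$.

A *renaming* consists of a permutation $\pi$ of the features, a bijection from the domain of each $i$ to that of $\pi(i)$, and a permutation of the classes. An explainer is *symmetric* if renaming a question renames its explanations accordingly. We obtain a counterpart of May's characterisation of majority rule [11].

**Theorem 2.** Suppose that all domains have the same size. Then $\mathbf L_{\rm maj}$ is symmetric, and $\mathbf L\sqsubseteq\mathbf L_{\rm maj}$ for every symmetric stable explainer $\mathbf L$.

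## 4 The Cost of Stability

In this section there are $n\ge2$ Boolean features and the classes are 0 and 1. We consider the $2n$ *literal classifiers*, $u\mapsto u_i$ and $u\mapsto1-u_i$. Each of their decisions has a sufficient reason with one literal.

### 4.1 Length of Explanations

Even a complete dataset does not allow a stable explainer to give these short reasons consistently.

**Theorem 3.** Let $\mathbf L$ be stable. The length of a shortest member of $\mathbf L(\kappa,\mathbb F,x)$, averaged over literal classifiers $\kappa$ and instances $x$, is at least $(n+1)/2$. For literal classifiers, $\mathbf L_{\rm cy}$ gives an explanation of length $\lfloor n/2\rfloor+1$ on every dataset, so its worst-case length is optimal.

### 4.2 Subexponential Datasets

An explanation is also a rule that can be applied to new instances. We measure how often these rules yield the right class.

**Definition 5.** An instance $z$ is *settled* by $\mathbf L$ under $(\kappa,\mathcal D)$ if:

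- $z$ contains an explanation of some $x\in\mathcal D$ with $\kappa(x)=\kappa(z)$;
- $z$ contains no explanation of any $y\in\mathcal D$ with $\kappa(y)\ne\kappa(z)$.

Draw a literal classifier $\kappa$ and instances $u^1,\dots,u^m,z$, uniformly and independently. The *accuracy* $\mathrm{acc}_m(\mathbf L)$ is the probability that $z$ is settled under $(\kappa,\{u^1,\dots,u^m\})$.

Under Coherence, the first condition implies the second. Accuracy $1/2$ is what a constant guess achieves. Since accuracy is an average, every upper bound on it also holds for some particular literal classifier.

High accuracy is easy to obtain if any one of the three key axioms is given up.

**Proposition 2.** For each of Coherence, CM and Blindness, some explainer satisfies the other five axioms of Table 1 and has accuracy at least $1-\varepsilon$ with $m=O(\log(n/\varepsilon))$.

With all three axioms, no dataset of subexponential size gives even a constant advantage over guessing.

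**Theorem 4.** There are absolute constants $C_0$ and $n_0$ such that the following hold.

1. If $\mathbf L$ satisfies Coherence, CM and Blindness, and $m\ge n$, then
$$\mathrm{acc}_m(\mathbf L)\le\frac12+C_0\sqrt{\frac{\log m}{n}}.$$
2. If $n\ge n_0$ and $n\le m\le2^n$, then
$$\mathrm{acc}_m(\mathbf L_{\rm nn})\ge\frac12+\frac18\sqrt{\frac{\log m}{n}}.$$

The elections in a voting system may be intransitive, may favour one class, and may depend arbitrarily on the two instances. The theorem says that this freedom improves on the advantage of nearest neighbours by at most a constant factor.

The proof compares all literal classifiers on one unlabelled dataset. By Property 1, for one of the two classes, almost all correct verdicts on $z$ come from very few dataset instances. The labels of so few instances cannot identify the relevant feature.

### 4.3 The Threshold for High Accuracy

Nearest neighbours are far from optimal when accuracy close to 1 is required.

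**Theorem 5.** Let $0<\varepsilon\le2^{-16}$.

1. If $\mathbf L$ satisfies Coherence, CM and Blindness, and $\mathrm{acc}_m(\mathbf L)\ge1-\varepsilon$, then
$$\log m\ge\frac n2\left(1-H\!\left(\frac8{\log(1/\varepsilon)}\right)-2\sqrt\varepsilon\right).$$
2. If $m\ge2^{\lfloor n/2\rfloor+1}\ln(1/\varepsilon)$, then $\mathrm{acc}_m(\mathbf L_{\rm cy})\ge1-\varepsilon$.
3. Fix $c>0$, put $m=\lceil2^{cn}\rceil$ and let $n\to\infty$. The best accuracy of a stable explainer tends to 1 if $c>1/2$, and stays bounded away from 1 if $c<1/2$. The accuracy of $\mathbf L_{\rm nn}$ stays bounded away from 1 for every $c<1$.

The exponent has a simple interpretation. For almost every pair of features $i,j$, either the reasons given when $i$ is relevant must essentially fix $j$, or those given when $j$ is relevant must essentially fix $i$. The cyclic explainer divides this burden evenly.

## 5 Worked Example

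Take five Boolean features and $\kappa(u)=u_1$. We explain $x=11111$, first under $\mathcal D_1=\{x,00011\}$ and then under $\mathcal D_2=\mathcal D_1\cup\{01100\}$. The two elections have voters $\{1,2,3\}$ and $\{1,4,5\}$. The feature sets of the subset-minimal explanations are as follows.

| Explainer | Under $\mathcal D_1$ | Under $\mathcal D_2$ |
|---|---|---|
| Irrefutable [1] | 123 | 12345 |
| Majority | 12, 13, 23 | 124, 125, 134, 135, 2345 |
| Cyclic | 123, 234, 345 | 123 |

Both stable explainers give shorter reasons here than the irrefutable one.

A surrogate tree with one test does better still, since under $\mathcal D_2$ it must test feature 1. Under $\mathcal D_1$, however, it has to choose among features 1, 2 and 3. If it chooses 2, the reason $x_1=1$ is rejected under $\mathcal D_1$ and accepted under $\mathcal D_2$, which violates CM. Each other choice fails in the same way for a suitable literal classifier and third instance. Accepting all three one-literal reasons for both classes would violate Coherence.

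## 6 Discussion

Coherence and CM belong to a common compatible set of axioms in [1]. Our results show that they remain compatible under Blindness, in non-trivial and tractable ways. The cost is statistical: a task needing logarithmically many instances under either axiom needs exponentially many under both. Hence the violation of CM by decision-tree surrogates cannot be repaired while keeping their ability to discard irrelevant features.

The obstruction is not caused by very small datasets. The proof of Theorem 4 applies the axioms only to the random dataset and to its subsets on which two literal classifiers agree. Each such subset contains about half of the data.

Two quantitative questions remain open. We have not determined the best accuracy at $m=2^{cn}$ for $0<c<1/2$ beyond the bounds above. Nor do we know the threshold for classifiers that read two or more features.

## 7 Related Work and Conclusion

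The conflict between Success, Coherence and subset-minimality was identified in [2], and led to explainers that give up Success [4] or Coherence [7]. The closest work is [1], which determines the compatible sets of axioms but does not bound the data they require. The axiomatic approach has since been extended to counterfactuals [3].

Boros et al. [5] studied classifiers justified by rules that are valid on a Boolean dataset. They showed that decision trees and nearest-neighbour methods produce such classifiers. The coherence of $\mathbf L_{\rm nn}$ is essentially their observation. Theorems 1 and 2 go in the other direction and derive pairwise comparison from axioms. Their proofs use the classical duality of blocking families [8] and a symmetry argument in the manner of May [11].

It is well known that nearest neighbours suffer from irrelevant features. Langley and Iba [9] analysed this for uniform Boolean data. Theorems 4 and 5 apply to every explainer satisfying three axioms, including those, such as $\mathbf L_{\rm cy}$, that need exponentially less data than nearest neighbours. Ng [12] also derived a sample lower bound from a structural property of learners, namely rotational invariance. That bound is linear in the number of features. The concentration, chaining and entropy tools used below are standard [6].

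In summary, coherent and counter-monotonic explanation from a dataset amounts to voting among features, and no voting rule escapes the curse of dimensionality.

## Appendix A: Proofs of Properties

**Proof of Property 1.** Let $\mathcal D_0=\{u\in\mathcal D:\kappa(u)=\kappa'(u)\}$, which contains $x$ and $y$. By CM, $E\in\mathbf L(\kappa,\mathcal D_0,x)$. By CM and Blindness, $E'\in\mathbf L(\kappa',\mathcal D_0,y)=\mathbf L(\kappa,\mathcal D_0,y)$. Apply Coherence. ∎

The next property is used for Theorem 5. It says that, in any system of contests between two sides, a random sample leaves few unbeaten candidates on at least one side.

**Property 2.** Let $\mu$ be a probability measure on a finite set, let $X,Y$ be disjoint subsets, and let $\to$ be a relation from $X$ to $Y$. Draw $u^1,u^2,\dots$ independently from $\mu$, and put
$$X_t=\{x\in X: x\to u^a\text{ for all }a\le t\text{ with }u^a\in Y\},$$
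$$Y_t=\{y\in Y: u^a\not\to y\text{ for all }a\le t\text{ with }u^a\in X\}.$$
Then $\Phi_t=\min(\mu(X_t),\mu(Y_t))$ satisfies $\mathbb E\,\Phi_t\le1/(t+2)$.

**Proof.** Both sets decrease with $t$. Condition on the first $t$ draws. The statement is unchanged if we exchange $X$ with $Y$ and replace the relation by the converse of its complement. So we may assume $\Phi_t=\mu(Y_t)=b$. Let
$$e=(\mu\times\mu)\{(x,y)\in X_t\times Y_t:x\to y\}.$$

If the next draw is $x\in X_t$, then
$$\Phi_t-\Phi_{t+1}\ge b-\mu(Y_{t+1})=\mu\{y\in Y_t:x\to y\}.$$
These draws contribute at least $e$ to the expected decrease.

If the next draw is $y\in Y_t$, then
$$\Phi_t-\Phi_{t+1}\ge b-\mu(X_{t+1})=b-\mu\{x\in X_t:x\to y\}.$$
These draws contribute at least $b^2-e$.

Other draws contribute a non-negative amount, so the conditional expected decrease is at least $\Phi_t^2$. By Jensen's inequality, $\phi_t=\mathbb E\,\Phi_t$ satisfies $\phi_{t+1}\le\phi_t-\phi_t^2$. Now $\phi_0\le1/2$, the map $v\mapsto v-v^2$ increases on $[0,1/2]$, and $(t+1)/(t+2)^2\le1/(t+3)$. The bound follows by induction. ∎

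## Appendix B: Proofs of Propositions

We repeatedly use the following fact: $x|_S\cup y|_{S'}$ is inconsistent iff $S\cap S'\cap\Delta(x,y)\ne\emptyset$.

**Proof of Proposition 1.**

▶ Feasibility, CM and Blindness are immediate from Definition 4. Success holds because each explainer returns $x$.

▶ Two subsets of $\Delta(x,y)$ that each have more than half of its size, or more than half of its weight, must intersect. So $\mathbf L_{\rm maj}$ and $\mathbf L_{\rm nn}$ satisfy Coherence.

▶ Suppose that $\mathbf L_{\rm cy}$ returns $x|_{\Gamma_i}$ and $y|_{\Gamma_j}$ for instances of different classes. Then $i,j\in\Delta(x,y)$. Since $j\in\Gamma_i$ or $i\in\Gamma_j$, one of $i,j$ lies in $\Gamma_i\cap\Gamma_j$, and the explanations are inconsistent. Also, $x|_{\Gamma_i}$ conflicts with $y$ at feature $i$, and $x$ conflicts with $y$. This proves Coherence.

▶ For the last claim, $x$ minimises $|\Delta(x,z)|=\lfloor\omega(\Delta(x,z))\rfloor$. Let $y\in\mathcal D\setminus\{x\}$ and $S=\{i\in\Delta(x,y):x_i=z_i\}$. Since the features are Boolean and $\omega$ is injective,
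$$\omega(S)-\omega(\Delta(x,y)\setminus S)=\omega(\Delta(y,z))-\omega(\Delta(x,z))>0.$$
Hence $x\cap z$ is returned. ∎

**Proof of Proposition 2.** For each explainer below, the five retained axioms follow directly from its definition.

▶ *Without Blindness.* Return all $E\subseteq x$ such that $\kappa$ is constant on the instances of $\mathbb F$ containing $E$. Then $z$ is settled whenever its class occurs in $\mathcal D$. This fails with probability $2^{-m}$.

▶ *Without CM.* From the labelled dataset alone, choose a classifier $\sigma$ agreeing with it, taking a literal classifier whenever possible. Apply the previous definition to $\sigma$. Each literal classifier other than $\kappa$ agrees with the data with probability at most $2^{-m}$. So the total failure probability is at most $2n2^{-m}$.

▶ *Without Coherence.* Return $x$ and all its one-literal subsets that are contained in no dataset instance of the other class. Let $\kappa$ read feature $i$. Suppose that, for each $j\ne i$, all four values of $(u_i,u_j)$ occur in $\mathcal D$. Then the one-literal explanations are exactly the two on feature $i$, and every $z$ is settled. The failure probability is at most $4n(3/4)^m$. ∎

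## Appendix C: Proofs of Theorems

### Proof of Theorem 1

▶ *Voting explainers are stable.* Feasibility, CM and Blindness are immediate, and $x$ is always returned. If $S\in W_{ab}$ and $S'\in W_{ba}$ were disjoint, upward closure would give $\Delta\setminus S\in W_{ba}$, contrary to Definition 3. This proves Coherence.

▶ *Containment.* Let $\mathbf L$ be stable. For each unordered pair of opposed cases, choose an order $a=(x,c)$, $b=(y,d)$, and put $\Delta=\Delta(x,y)$. By Blindness, the explanations of $x$ and $y$ on this labelled two-instance dataset are well defined.

Let $W_{ab}$ consist of the subsets of $\Delta$ that contain $\mathrm{ft}(E)\cap\Delta$ for some such explanation $E$ of $x$. Put
$$W_{ba}=\{S\subseteq\Delta:\Delta\setminus S\notin W_{ab}\}.$$
Success for $x$ gives $\Delta\in W_{ab}$. Success for $y$ and Coherence give $\emptyset\notin W_{ab}$, so $\Delta\in W_{ba}$. Both families are upward closed. Thus $W$ is a voting system.

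If $E'$ explains $y$ on this dataset, Coherence implies that $S'=\mathrm{ft}(E')\cap\Delta$ meets every member of $W_{ab}$. Hence $\Delta\setminus S'\notin W_{ab}$, that is, $S'\in W_{ba}$. So all explanations on two-instance datasets win their elections.

By CM, an explanation of $x$ on $\mathcal D$ is also an explanation on $\{x,y\}$ for every $y\in\mathcal D$. Therefore $\mathbf L\sqsubseteq\mathbf L_W$.

▶ *Maximality.* It remains to show that distinct voting explainers are incomparable. If $\mathbf L_W\sqsubseteq\mathbf L_{W'}$, two-instance datasets give $W_{ab}\subseteq W'_{ab}$ for all opposed $a,b$. A set $S\in W'_{ab}\setminus W_{ab}$ would satisfy $\Delta\setminus S\in W_{ba}\subseteq W'_{ba}$, which is impossible. So $W=W'$. ∎

### Proof of Theorem 2

The definition of $\mathbf L_{\rm maj}$ is invariant under renaming.

Let $\mathbf L$ be symmetric and stable, and suppose that it returns an explanation $E$ of $x$ that $\mathbf L_{\rm maj}$ does not. Then there is $y\in\mathcal D$ of another class such that, with $\Delta=\Delta(x,y)$, the set $S=\mathrm{ft}(E)\cap\Delta$ has size at most $|\Delta|/2$. By CM, $E$ explains $x$ on $\{x,y\}$.

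Choose a permutation $\pi$ of $\Delta$ with $\pi(S)\cap S=\emptyset$. For $i\in\Delta$, choose a bijection of domains sending $x_i$ to $y_{\pi(i)}$ and $y_i$ to $x_{\pi(i)}$. Leave the other features and their values fixed, and exchange the classes $\kappa(x)$ and $\kappa(y)$.

This renaming exchanges $x$ and $y$ and preserves the labelled two-instance dataset. By symmetry and Blindness, the image $E'$ of $E$ explains $y$ on that dataset. But $\mathrm{ft}(E')\cap\Delta=\pi(S)$ is disjoint from $S$. So $E\cup E'$ is consistent, contradicting Coherence. ∎

### Proof of Theorem 3

For an instance $x$, a class $c$ and a feature $i$, exactly one literal classifier reads $i$ and gives $x$ class $c$. Let $S(x,c,i)$ be the feature set of a shortest explanation of $x$ for that classifier on $\mathbb F$. Validity gives $i\in S(x,c,i)$.

For $j\ne i$, let $y$ be obtained from $x$ by flipping features $i$ and $j$. The classifiers indexed by $(x,c,i)$ and $(y,1-c,j)$ agree on $x$ and on $y$. By Property 1, $S(x,c,i)\cap S(y,1-c,j)$ meets $\{i,j\}$. Hence
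$$j\in S(x,c,i)\quad\text{or}\quad i\in S(y,1-c,j).$$
The map $(x,c,i,j)\mapsto(y,1-c,j,i)$ is an involution. So at least half of the tuples with $j\ne i$ satisfy $j\in S(x,c,i)$, and the average length is at least $1+(n-1)/2$.

In particular, some length is at least $\lceil(n+1)/2\rceil=\lfloor n/2\rfloor+1$. If $\kappa$ reads feature $i$, then $\mathbf L_{\rm cy}$ always returns $x|_{\Gamma_i}$, which has this length. ∎

### Proof of Theorem 4, part 1

Put $\lambda=\log m$ and $\eta=\lambda/n$. By taking $C_0\ge8$ we may assume $\eta\le1/256$. All implied constants are absolute. It suffices to bound the average over the $n$ classifiers $\kappa_i(u)=u_i$, since the other $n$ are handled by exchanging the class names.

▶ **Step 1: a matrix formulation.** Put $U=\{i:z_i=1\}$ and $V=\{j:z_j=0\}$. By Hoeffding's inequality, both have size at least $n/4$, except with probability $2e^{-n/8}$. Fix such a $z$.

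Let $M$ be the uniformly random $m\times n$ matrix with rows $u^1,\dots,u^m$. Its column $i$ lists the labels under $\kappa_i$. Let $I\subseteq U$ and $J\subseteq V$ consist of the features whose classifiers lead to $z$ being settled.

For $i\in I$, choose a row $p(i)$ of class 1 under $\kappa_i$ that has an explanation contained in $z$. For $j\in J$, choose such a row $q(j)$ of class 0 under $\kappa_j$. Then, for all $i\in I$ and $j\in J$,
$$M_{p(i),i}=1,\qquad M_{q(j),j}=0,\qquad M_{p(i),j}\le M_{q(j),i}.\tag{1}$$
Indeed, if the inequality failed, both classifiers would give row $p(i)$ class 1 and row $q(j)$ class 0. By Property 1, the two explanations could not both be contained in $z$.

Conditions (1) are preserved by the *mirror symmetry*, which complements $M$ and exchanges $(U,I,p)$ with $(V,J,q)$. We shall show that, with probability $1-O(1/m)$,
$$\rho:=\frac{|I|}{|U|}+\frac{|J|}{|V|}-1\le O(\sqrt\eta).\tag{2}$$

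▶ **Step 2: three properties of the random matrix.** Let $k^*\ge1$ be the largest integer with $n2^{-k^*}\ge128\lambda$. For each *scale* $k\in\{1,\dots,k^*\}$, put
$$s=\lceil n2^{-k}\rceil,\qquad w=256k,\qquad t=3ws.$$
Note that $\eta\le2^{-k}$ and $2^{-k^*}<256\eta$. With probability $1-O(1/m)$, the following statements and their mirror images hold at every scale.

**(R1)** *In every submatrix with at least $w$ rows and at least $s$ columns, each of the values 0 and 1 fills less than $5/8$ of the entries.*

By averaging, it suffices to consider $w\times s$ submatrices. There are at most $m^w\le e^{ws/128}$ choices of rows, and at most $(e2^k)^s\le e^{ws/128}$ choices of columns. By Hoeffding's inequality, each choice fails with probability at most $2e^{-ws/32}$. The total is at most $2e^{-ws/64}\le2e^{-512k\lambda}$, which sums to $O(1/m)$.

**(R2)** *Let $r\ge3w$, let $I_0\subseteq U$ have size $t$, and let $\pi:I_0\to\{1,\dots,m\}$ take at most $r$ values. For $j\in V$, put $S_j=\{i\in I_0:M_{\pi(i),j}=1\}$. Then fewer than $r$ rows are equal to 1 throughout some $S_j$ of size at least $t/4$.*

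Fix $r,I_0,\pi$ and condition on the columns in $V$. This determines the sets $S_j$ and reveals nothing about the columns in $U$. Each row then has the stated property independently, with probability at most $n2^{-t/4}$. So at least $r$ rows have it with probability at most $(mn2^{-t/4})^r$.

There are at most $(en/t)^t\le2^{kt}$ choices of $I_0$ and at most $m^rr^t$ choices of $\pi$. As $n\le m$, the logarithm of the union bound is at most
$$kt+t\log r+3r\lambda-rt/4\le-rt/8.$$
Here we used $k\le r/768$, $\log r\le r/32$ and $3\lambda\le t/32$. Summing over $r$ and $k$ gives $O(1/m)$.

For the third statement, let $\mathcal H_k$ consist of the following functions on $\{0,1\}^m$: disjunctions of at most $3w$ conjunctions of at most $w$ coordinates each, and the functions obtained by exchanging the two connectives. These families increase with $k$, and $\log|\mathcal H_k|=O(k^2\lambda)$.

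For a Boolean function $G$ on $\{0,1\}^m$, let $P(G)$ be its mean under the uniform distribution. Let $P_U(G)$ and $P_V(G)$ be its means over the columns in $U$ and in $V$.

**(R3)** *If $h,h'\in\mathcal H_k$ and $G$ is $h\wedge h'$, $h\vee h'$ or $h\wedge\neg h'$, then*
$$|P_U(G)-P(G)|+|P_V(G)-P(G)|=O\big(k\sqrt{\eta P(G)}+k^2\eta\big).$$

Bernstein's inequality [6] says that the average of $N$ independent Bernoulli variables of mean $\theta$ differs from $\theta$ by more than $\sqrt{2\theta\tau/N}+\tau/N$ with probability at most $2e^{-\tau}$. Apply it with $N=|U|$ and $N=|V|$, taking $\tau$ to be a large constant times $k^2\lambda$. A union bound over $G$ and $k$ gives (R3).

From now on we assume these properties. The rest of the argument is deterministic.

▶ **Step 3: one side uses few rows.** Fix a scale. A *block* is a non-empty fibre of $p$ (on side $I$) or of $q$ (on side $J$). The *weight* of a block $B$ is $\min(|B|,s)$.

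*Claim. On one of the two sides, some family of blocks of total weight less than $t$ covers all but fewer than $s$ columns of that side.*

This is clear if all the blocks of $I$ together weigh less than $t$. Otherwise, let $r$ be the least number of blocks, all from the same side, whose total weight reaches $t$. By mirror symmetry, suppose that it is attained on side $I$. Note that $r\ge t/s=3w$.

Choose a set $I_0$ of exactly $t$ columns from these $r$ blocks, at most $s$ from each. Define $S_j$ as in (R2), with $\pi$ the restriction of $p$. Let $Z=\{j\in J:|S_j|<t/4\}$.

Suppose that $|Z|\ge s$. On average over $i\in I_0$, row $p(i)$ is 0 on more than $3/4$ of $Z$. So, for more than one third of the $i\in I_0$, it is 0 on at least $5/8$ of $Z$. Each row arises from at most $s$ members of $I_0$, so there are at least $t/(3s)=w$ such rows. This contradicts (R1). Hence $|Z|<s$.

For $j\in J\setminus Z$, inequality (1) shows that row $q(j)$ is 1 throughout $S_j$. By (R2), $q$ takes fewer than $r$ values on $J\setminus Z$. By minimality of $r$, the corresponding blocks weigh less than $t$ in total. This proves the claim.

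▶ **Step 4: a small formula nearly separates the sides.** We construct $h_k\in\mathcal H_k$ that equals 1 on the columns in $I$ and 0 on those in $J$, with at most $4ws$ exceptions.

Suppose that the claim holds on side $I$. The other case is its mirror image, and gives a formula with the connectives exchanged.

Call a block in the family of the claim *large* if it has at least $s$ columns. There are fewer than $3w$ large blocks, and they cover all but at most $t+s\le4ws$ columns of $I$. For each large block $B$, let $R_B$ be the set of rows equal to 1 throughout $B$. By (R1), $|R_B|<w$. Put
$$h_k(v)=\bigvee_{B\text{ large}}\ \bigwedge_{a\in R_B}v_a .$$
This function is 1 on every column of a large block.

It is also 0 on every column $j\in J$. To see this, consider a large block $B=p^{-1}(a)$. By (1), $a\in R_B$. If $M_{a,j}=0$, the conjunction for $B$ fails. If $M_{a,j}=1$, then (1) gives $q(j)\in R_B$ and $M_{q(j),j}=0$, so it fails again.

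▶ **Step 5: combining the scales.** To prove (2), we may assume $\rho\ge0$. Put $\delta_k=16ws/n=O(k2^{-k})$. Since $|U|,|V|\ge n/4$, Step 4 gives, for any two scales $k,l$,
$$P_U(h_k\wedge h_l)\ge\frac{|I|}{|U|}-\delta_k-\delta_l,\qquad P_V(h_k\vee h_l)\le1-\frac{|J|}{|V|}+\delta_k+\delta_l.$$
Subtracting,
$$P_V(h_k\vee h_l)-P_U(h_k\wedge h_l)\le2\delta_k+2\delta_l-\rho.\tag{3}$$
Take $l=k-1$. By (R3), $\rho\ge0$ and $\eta\le2^{-k}$,
$$P(h_k\vee h_{k-1})-P(h_k\wedge h_{k-1})=O(k2^{-k}+k\sqrt\eta+k^2\eta)=O(k2^{-k/2}).$$
The left side is the uniform measure of the set on which $h_k$ and $h_{k-1}$ differ.

Write $d(G)=P_U(G)-P_V(G)$. Applying (R3) to $h_k\wedge\neg h_{k-1}$ and to $h_{k-1}\wedge\neg h_k$ now gives
$$|d(h_k)-d(h_{k-1})|=O\big(k\sqrt{\eta\,k2^{-k/2}}+k^2\eta\big)=O\big(k^22^{-k/4}\sqrt\eta\big).$$
Also $|d(h_1)|=O(\sqrt\eta)$ by (R3). As $\sum_k k^22^{-k/4}$ converges, $|d(h_{k^*})|=O(\sqrt\eta)$.

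Finally, (3) with $k=l=k^*$ gives $\rho\le d(h_{k^*})+4\delta_{k^*}$, and $\delta_{k^*}=O(2^{-k^*/2})=O(\sqrt\eta)$. This proves (2).

▶ **Conclusion.** Outside an event of probability $O(1/m+e^{-n/8})=O(1/n)$, we have
$$|I|+|J|\le\max(|U|,|V|)\,(1+O(\sqrt\eta)).$$
Since $\mathbb E\max(|U|,|V|)\le n/2+\sqrt n/2$, the expected fraction of the classifiers $\kappa_i$ under which $z$ is settled is at most $1/2+O(\sqrt\eta)$. ∎

### Proof of Theorem 4, part 2

By Proposition 1 and Coherence, $\mathbf L_{\rm nn}$ settles $z$ exactly when its $\omega$-nearest neighbour has class $\kappa(z)$. This neighbour does not depend on $\kappa$. Hence
$$\mathrm{acc}_m(\mathbf L_{\rm nn})=\frac1n\,\mathbb E\max_{a\le m}|u^a\cap z|.\tag{4}$$
Let $\ell=\lceil n/2+\frac14\sqrt{n\log m}\rceil$ and $\theta=\ell/n-1/2$. For large $n$, we have $\ell<n$ and $4\theta^2n\le\frac14\log m+3$.

We use the standard bounds $\binom n\ell\ge2^{nH(\ell/n)}/\sqrt{2n}$ for $0<\ell<n$ [10, Chapter 10] and $H(v)\ge4v(1-v)$. Since $n\le m$, they give
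$$\Pr\big[|u^a\cap z|=\ell\big]\ge\frac{2^{-4\theta^2n}}{\sqrt{2n}}\ge\frac{m^{-3/4}}{12}.$$
So the maximum in (4) is less than $\ell$ with probability at most $\exp(-n^{1/4}/12)$. The accuracy is therefore at least $\ell/n-\exp(-n^{1/4}/12)$, which gives the result for large $n$. ∎

### Proof of Theorem 5

**Part 1.** Let $\mu$ be the uniform measure on $\mathbb F$, and put $K=\frac18\log(1/\varepsilon)\ge2$. The class of $z$ is absent from the dataset with probability $2^{-m}$. Hence $2^{-m}\le\varepsilon$, that is, $m\ge8K$.

▶ *Candidate sets.* Given $z$ and distinct instances $x,y$, consider the dataset $\{x,y\}$ with $x$ in class 1 and $y$ in class 0. Write $x\to y$ if some explanation of $x$ on this dataset is contained in $z$. By Blindness this is well defined. Put
$$A_i=\{x\in\mathbb F:x_i=z_i,\text{ and }x\to y\text{ for all }y\in\mathcal D\text{ with }y_i\ne z_i\},$$
$$B_j=\{y\in\mathbb F:y_j=z_j,\text{ and }x\not\to y\text{ for all }x\in\mathcal D\text{ with }x_j\ne z_j\}.$$

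Associate $A_i$ with the literal classifier that reads $i$ and gives $z$ class 1. Associate $B_j$ with the one that reads $j$ and gives $z$ class 0. If $z$ is settled under one of these $2n$ classifiers, then $\mathcal D$ meets the associated set. For $A_i$ this follows from CM, and for $B_j$ from CM and Coherence.

▶ *Few candidate sets are small.* Call a set *small* if its measure is less than $K/m$. Condition on $z$, on which draws differ from $z$ at feature $i$, and on the values of those draws. This determines $A_i$. The remaining draws, at most $m$ in number, fall independently in $A_i$ with probability $2\mu(A_i)$ each.

If $A_i$ is small, they all miss it with probability at least
$$(1-2K/m)^m\ge2^{-4K}=\sqrt\varepsilon,$$
where we used $1-v\ge4^{-v}$ on $[0,1/2]$. The same holds for $B_j$. The expected number of literal classifiers under which $z$ is not settled is at most $2n\varepsilon$. So the expected number of small sets is at most $2n\sqrt\varepsilon$.

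▶ *The other sets are biased on few features.* Put $g(v)=1-H(\min(v,1/2))$. This function is convex and non-increasing on $[0,\infty)$, with values in $[0,1]$.

If $A_i$ is not small, let $\alpha_{ij}$ be the fraction of its members that differ from $z$ at feature $j$. Subadditivity of entropy gives $\log|A_i|\le\sum_jH(\alpha_{ij})$. Therefore
$$\sum_jg(\alpha_{ij})\le n-\log|A_i|\le\log m.\tag{5}$$
If $B_j$ is not small, let $\beta_{ij}$ be the fraction of its members that differ from $z$ at feature $i$. In the same way,
$$\sum_ig(\beta_{ij})\le\log m.\tag{6}$$

▶ *Each pair of features forces a bias.* Put
$$\Psi_{ij}=\min\big(\mu\{x\in A_i:x_j\ne z_j\},\ \mu\{y\in B_j:y_i\ne z_i\}\big).$$
Conditionally on $z$, apply Property 2 to the disjoint sets
$$X=\{x:x_i=z_i,\ x_j\ne z_j\},\qquad Y=\{y:y_j=z_j,\ y_i\ne z_i\},$$
which are empty when $i=j$. The two sets defining $\Psi_{ij}$ are contained in $X_m$ and $Y_m$ respectively. Hence $\mathbb E\,\Psi_{ij}\le1/m$.

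If neither $A_i$ nor $B_j$ is small, then $\min(\alpha_{ij},\beta_{ij})\le m\Psi_{ij}/K$, so
$$g(\alpha_{ij})+g(\beta_{ij})\ge g(m\Psi_{ij}/K).$$
Sum over all such pairs and apply (5) and (6). If $N$ is the number of small sets, at most $nN$ pairs are omitted. Thus
$$2n\log m\ge\sum_{i,j}g(m\Psi_{ij}/K)-nN.$$
Taking expectations and using Jensen's inequality gives $2n\log m\ge n^2\big(g(1/K)-2\sqrt\varepsilon\big)$, which is the stated bound.

**Part 2.** Let $\kappa$ read feature $i$. If some $x\in\mathcal D$ agrees with $z$ on $\Gamma_i$, then $\kappa(x)=\kappa(z)$ and the explanation $x|_{\Gamma_i}$ is contained in $z$. By Coherence, $z$ is settled. The probability that no such $x$ exists is at most $\exp(-m2^{-\lfloor n/2\rfloor-1})\le\varepsilon$.

**Part 3.** The claims on stable explainers follow from parts 1 and 2, since the factor multiplying $n/2$ in part 1 tends to 1 as $\varepsilon\to0$.

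For $c<1$, choose $0<\gamma<1/2$ with $H(\gamma)<1-c$. The probability that some dataset instance lies within Hamming distance $\gamma n$ of $z$ is at most $m2^{(H(\gamma)-1)n}$, which tends to 0. By (4), $\mathrm{acc}_m(\mathbf L_{\rm nn})\le1-\gamma+o(1)$. ∎

## References

[1] L. Amgoud, M. Cooper and S. Debbaoui. Axiomatic characterisations of sample-based explainers. *ECAI*, 2024. arXiv:2408.04903.

[2] L. Amgoud. Explaining black-box classifiers: properties and functions. *International Journal of Approximate Reasoning* 155, 2023.

[3] L. Amgoud and M. Cooper. Axiomatic foundations of counterfactual explanations. arXiv:2602.04028, 2026.

[4] L. Amgoud, P. Muller and H. Trenquier. Leveraging argumentation for generating robust sample-based explanations. *IJCAI*, 2023.

[5] E. Boros, Y. Crama, P. L. Hammer, T. Ibaraki, A. Kogan and K. Makino. Logical analysis of data: classification with justification. *Annals of Operations Research* 188, 2011. Also DIMACS Technical Report 2009-02.

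[6] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[7] M. Cooper and L. Amgoud. Abductive explanations of classifiers under constraints: complexity and properties. *ECAI*, 2023. arXiv:2409.12154.

[8] J. Edmonds and D. R. Fulkerson. Bottleneck extrema. *Journal of Combinatorial Theory* 8, 1970.

[9] P. Langley and W. Iba. Average-case analysis of a nearest neighbor algorithm. *IJCAI*, 1993.

[10] F. J. MacWilliams and N. J. A. Sloane. *The Theory of Error-Correcting Codes*. North-Holland, 1977.

[11] K. O. May. A set of independent necessary and sufficient conditions for simple majority decision. *Econometrica* 20, 1952.

[12] A. Y. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *ICML*, 2004.
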